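\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\enc}{\mathcal{E}}
\newcommand{\dyn}{\mathcal{NN}_{\mathrm{dyn}}}
\newcommand{\dec}{\mathcal{NN}_{\mathrm{dec}}}

\begin{document}
\title[Universal approximation for meshless Latent Dynamics Models]
{A short proof of the Universal Approximation Theorem for meshless Latent Dynamics Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Meshless Latent Dynamics Models (LDMs) approximate a time-dependent, parameterized field by evolving a small latent state and decoding it at arbitrary points in space.
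Tomada, Pichi and Rozza proved a Universal Approximation Theorem (UAT) for these models, with bounds on the number of weights, by reducing it to a general approximation theorem for neural networks in Sobolev spaces.

In this work, we give a short, self-contained proof with the same bounds.
We approximate the latent trajectory by a polynomial and let the dynamics network evaluate the time derivative of that polynomial.
Parseval's identity bounds the degree, and Horner's rule bounds the number of weights.
The argument needs no partition of unity and never uses the latent differential equation, so the corresponding hypotheses can be dropped.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}
Solving a time-dependent Partial Differential Equation (PDE) for many parameter values is expensive.
LDMs lower this cost with three networks: an encoder for the initial datum, a dynamics network that advances a low-dimensional state, and a decoder that recovers the solution~\cite{farenga}.
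In a meshless LDM the decoder also receives a spatial coordinate, so that its size is not tied to a grid~\cite{regazzoni,tomada}.

Tomada, Pichi and Rozza~\cite[Theorem~3.3]{tomada} showed that, if the solution has an exact Lipschitz latent representation, meshless LDMs reach any accuracy $\varepsilon$ with a number of weights polynomial in $1/\varepsilon$.
Their argument propagates the errors of the three networks through the model.
The networks themselves, and all the bounds on their size, are supplied by a result of G\"uhring and Raslan~\cite[Proposition~4.8]{guhring}.
Most of the work lies in that result, which is proved with approximate partitions of unity, localized Taylor polynomials and the Bramble--Hilbert lemma.

In this work, we prove the theorem from elementary calculus, using one global polynomial for each scalar map.
Polynomials in $D$ variables with degree $O(m)$ in each variable have three properties that suffice:
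\begin{enumerate}
\item[(i)] they approximate Lipschitz functions within $O(1/m)$;
\item[(ii)] networks with $O(m^D)$ weights evaluate them to \emph{any} accuracy;
\item[(iii)] they are closed under differentiation.
\end{enumerate}
The first two replace the localization machinery.
The third lets us approximate the trajectory first and differentiate afterwards, so that the exact latent velocity never has to be studied.

After a review of earlier work, Section~\ref{sec:ldm} fixes the setting.
Section~\ref{sec:analysis} states the theorem and compares the two proofs, and Section~\ref{sec:conclusion} concludes.
The complete proof is in Appendix~\ref{appendix:proofs}.

\subsection{Related works}
The UAT of~\cite{tomada} adapts a theorem of Farenga, Fresca, Brivio and Manzoni for mesh-based models~\cite[Theorem~3.5]{farenga}; an encoder-free variant appears in~\cite[Corollary~2.6]{ldgcn}.
The proof in~\cite{tomada} is the only earlier one we know for the meshless statement.
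We retain its treatment of the quadrature error and its last step, in which the latent error is passed through the exact decoder on a neighborhood of the trajectories.

Properties (i) and (ii) are known, and we include their proofs so that no part of the argument is left to a reference.
Property (i) is Jackson's theorem~\cite{jackson}, combined with McShane's extension formula~\cite{mcshane}.
Deriving network rates from global polynomials, as opposed to the localized ones of~\cite{yarotsky,guhring}, is the method of Mhaskar~\cite{mhaskar}.
For (ii) we combine two existing devices.
Li, Tang and Yu~\cite{li} implement Horner's rule with rectified power units.
Kidger and Lyons~\cite{kidger} treat neurons as registers and obtain products from second differences of the activation, although they do not track the size of the network; such difference quotients also occur in~\cite{guhring}.

Our contribution is the reduction of the UAT to these two facts by means of (iii).
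Differentiating a polynomial approximant is routine in spectral methods, but we have not seen it used for this theorem.

\section{Latent Dynamics Models}\label{sec:ldm}
This section recalls the setting of~\cite[Section~3.1]{tomada}.
Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it.

\subsection{Formal problem statement}
Let $\Omega\subset\R^d$ be a bounded domain, $I=[t_0,T]$ a time interval, and $\mP\subset\R^{d_{\bm\mu}}$ a compact set of parameters.
We wish to approximate the full-order solution $u_h:\overline\Omega\times I\times\mP\to\R$ of a PDE discretized with $N_h$ degrees of freedom.
Its discrete initial datum is a continuous map $\bm u_{0,h}:\mP\to\R^{N_h}$.

\subsection{Networks and activation functions}
A scalar \emph{network} is a map $A_\ell\circ\sigma\circ\dots\circ A_1\circ\sigma\circ A_0:\R^D\to\R$, where the $A_j$ are affine and the activation $\sigma$ acts componentwise.
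Its \emph{active weights} are the nonzero entries of the matrices and biases of the $A_j$.
As in~\cite{tomada}, a vector-valued network is a list of scalar networks, and their active weights are added.
We assume that
\begin{equation}\label{eq:activation}
\sigma:\R\to\R\text{ is continuous, and }\sigma''(b)\text{ exists and is nonzero for some }b\in\R.
\end{equation}
In~\cite{tomada}, $\sigma$ is continuous and satisfies the assumptions of~\cite[Proposition~4.8]{guhring}.
One of these is that $\sigma$ is smooth near a point where $\sigma''\neq0$ (see also the discussion in~\cite{morina}).
Hence~\eqref{eq:activation} holds for every activation allowed in~\cite{tomada}, including $\tanh$ and the Exponential Linear Unit (ELU).

\subsection{Meshless dynamics models}
For $N_{\Delta t}\in\mathbb N$, put $\Delta t=(T-t_0)/N_{\Delta t}$ and $t_k=t_0+k\Delta t$.

\begin{definition}[Convergent quadrature formula]\label{def:quadrature}
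A quadrature formula assigns to each $N_{\Delta t}$ weights $\omega_j\in\R$ and nodes $\tau_j\in I$, for $0\le j\le N_{\Delta t}$.
It is \emph{convergent} if every continuous $\bm g:I\times\mP\to\R^n$ satisfies
\[
\lim_{\Delta t\to0}\ \max_{1\le k\le N_{\Delta t}}\ \sup_{\bm\mu\in\mP}\
\Bigl\|\Delta t\sum_{j=0}^k\omega_j\,\bm g(\tau_j;\bm\mu)-\int_{t_0}^{t_k}\bm g(\tau;\bm\mu)\,d\tau\Bigr\|=0.
\]
\end{definition}

A meshless LDM with latent dimension $n$ consists of networks $\enc:\R^{N_h}\to\R^n$, $\dyn:\R\times\R^{d_{\bm\mu}}\to\R^n$ and $\dec:\R^d\times\R^n\to\R$.
Its latent state and its output at time $t_k$ are
\begin{equation}\label{eq:model}
\bm s^k(\bm\mu)=\enc(\bm u_{0,h}(\bm\mu))+\Delta t\sum_{j=0}^k\omega_j\,\dyn(\tau_j;\bm\mu),
\qquad
u^k_{\mathrm{sim}}(\bm x;\bm\mu)=\dec\bigl(\bm x\,|\,\bm s^k(\bm\mu)\bigr).
\end{equation}
Here $\dec(\bm x\,|\,\bm s)$ is an ordinary network applied to the concatenated input $(\bm x,\bm s)$.
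In the terminology of~\cite{tomada}, it is weakly conditioned in its first layer only.

\section{Theoretical analysis}\label{sec:analysis}
We now state the theorem and describe how its proof differs from the existing one.

\subsection{Universal Approximation Theorem for meshless models}
The hypothesis on the solution is that of~\cite[Definition~3.1]{tomada}.

\begin{definition}[Perfect embedding assumption]\label{def:embedding}
The \emph{perfect embedding assumption} holds if there is $n^*\in\mathbb N$ such that, for each $n\ge n^*$, one can find
\begin{enumerate}
\item a Lipschitz encoder $\bm\Phi:\bm u_{0,h}(\mP)\to\R^n$,
\item a Lipschitz latent trajectory $\bm z:I\times\mP\to\R^n$,
\item a decoder $\Psi:\overline\Omega\times\R^n\to\R$, Lipschitz on $\overline\Omega\times K$ whenever $K\subset\R^n$ is compact,
\end{enumerate}
with the following two properties. First, on $\overline\Omega\times I\times\mP$,
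\begin{equation}\label{eq:embedding}
\bm z(t_0;\bm\mu)=\bm\Phi(\bm u_{0,h}(\bm\mu)),\qquad
u_h(\bm x,t;\bm\mu)=\Psi(\bm x,\bm z(t;\bm\mu)).
\end{equation}
Second, $\bm z$ is $C^1$ in time and solves $\dot{\bm z}=\bm f_n(t,\bm z;\bm\mu)$ for a Lipschitz map $\bm f_n:(t_0,T]\times\R^n\times\mP\to\R^n$.
\end{definition}

\begin{theorem}[UAT for meshless LDMs; cf.\ {\cite[Theorem~3.3]{tomada}}]\label{theo:uat}
Suppose that the perfect embedding assumption holds, that $n\ge n^*$, that $\sigma$ satisfies~\eqref{eq:activation}, and that the quadrature formula is convergent.
For every $\varepsilon>0$ there are
\begin{itemize}
\item a decoder $\dec$ with $O(\varepsilon^{-(d+n)})$ active weights,
\item an encoder $\enc$ with $O(n\varepsilon^{-N_h})$ active weights,
\item a dynamics network $\dyn$ with $O(n\varepsilon^{-(d_{\bm\mu}+1)})$ active weights,
\item a threshold $\Delta t^*>0$, determined by $\varepsilon$, $\dyn$ and the quadrature formula,
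\end{itemize}
such that, whenever $\Delta t\le\Delta t^*$, the model~\eqref{eq:model} satisfies
\[
\max_{1\le k\le N_{\Delta t}}\bigl|u_h(\bm x,t_k;\bm\mu)-u^k_{\mathrm{sim}}(\bm x;\bm\mu)\bigr|\le\varepsilon
\qquad\forall\bm x\in\overline\Omega,\ \forall\bm\mu\in\mP.
\]
\end{theorem}

As in~\cite{tomada}, the size bounds refer to $\varepsilon\to0$.
The implied constant for each network depends only on its input dimension, on the size of its input domain, and on the Lipschitz constants of the maps in Definition~\ref{def:embedding}.

The proof, given in Appendix~\ref{appendix:proofs}, takes a polynomial $\bm Z$ close to $\bm z$ and fits $\dyn$ to $\partial_t\bm Z$.
We never need $\partial_t\bm Z$ to be close to $\dot{\bm z}$: the model integrates it, and integration returns the increments of $\bm Z$.

\begin{remark}[The latent equation is not needed]\label{rmk:ode}
The proof does not use the second property in Definition~\ref{def:embedding}.
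Theorem~\ref{theo:uat} therefore holds for every Lipschitz $\bm z$ satisfying~\eqref{eq:embedding}.
This includes trajectories with corners, such as $z(t;\mu)=|t-\mu|$, whose velocity is not a uniform limit of continuous networks.
\end{remark}

\subsection{Comparison with the existing proof}
Table~\ref{tab:comparison} lists the ingredients of the two arguments, counting those of the result cited in~\cite{tomada}.
For Lipschitz functions one could shorten the argument of~\cite{guhring} by taking the local polynomials to be constants.
One would still have to build bump functions from the behavior of $\sigma$ at infinity, control their tails, and show that they nearly sum to one.
None of these steps occurs here.
Moreover, the accuracy with which a network evaluates a polynomial does not affect its size, so no error has to be estimated inside the networks.

\begin{table}[htbp]
\caption{Ingredients of the two proofs of Theorem~\ref{theo:uat}.}
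\label{tab:comparison}
\centering
\small
\begin{tabular}{l|l|l}
 & Proof in~\cite{tomada}, with~\cite{guhring} & This work\\
\midrule
Approximant & localized Taylor polynomials & one polynomial\\
Error estimate & Bramble--Hilbert lemma & Parseval's identity\\
Localization & approximate partition of unity & none\\
Network & sums of products with bumps & Horner's rule\\
Activation & curvature at a point, partition of unity & curvature at a point\\
Latent velocity & shown Lipschitz, then approximated & not used\\
\bottomrule
\end{tabular}
\end{table}

The longer construction in~\cite{guhring} also gives constant depth and weights of polynomial magnitude.
Neither property is asserted in~\cite[Theorem~3.3]{tomada}.
Our networks have constant width and growing depth, and we do not bound the magnitude of their weights.
For $\tanh$ and ELU, one hidden layer is enough (Remark~\ref{rmk:shallow}).

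\section{Conclusions and future perspectives}\label{sec:conclusion}
We proved the UAT for meshless LDMs, with all three size bounds, from Parseval's identity, Horner's rule and the fundamental theorem of calculus.
The proof shows that the partition-of-unity assumption and the latent differential equation are both unnecessary.
The latter can be dropped because the dynamics network in the theorem receives $(t,\bm\mu)$ and not the latent state.
For time-dependent input signals, the current value of the input no longer determines the state, and an extension to that setting would need a different argument.

\appendix
\section{Proofs of the main results}\label{appendix:proofs}
We first prove properties (i) and (ii) from the introduction, and then the theorem.
We write $\Q_m$ for the real polynomials of degree less than $m$ in each variable.

\subsection{Polynomials and networks}

\begin{lemma}[Jackson's estimate]\label{lemma:jackson}
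Let $R>0$, let $S\subset[-R,R]^D$ be nonempty, and let $g:S\to\R$ be $L$-Lipschitz.
For each integer $m\ge1$ there is $p\in\Q_{2m}$ with $|g-p|\le3DLR/m$ on $S$.
\end{lemma}

\begin{proof}
Extend $g$ to $\R^D$ by the $L$-Lipschitz function $\bm\xi\mapsto\inf_{\bm y\in S}\bigl(g(\bm y)+L\|\bm\xi-\bm y\|\bigr)$, and set $G(\bm\theta)=g(R\cos\theta_1,\dots,R\cos\theta_D)$.
In this proof, integrals are averages over $[-\pi,\pi]$ in each variable.

For $k\in\mathbb Z$, let $a_k=c\max\{m-|k|,0\}$, with $c>0$ chosen so that $\sum_k a_k^2=1$.
Since $1^2+\dots+m^2\ge m^3/3$, we have $c^2\le3/m^3$.
By Parseval's identity, the kernel $J(\varphi)=|\sum_k a_ke^{ik\varphi}|^2$ satisfies
\[
\int J\,d\varphi=1,\qquad
\int|1-e^{i\varphi}|^2J\,d\varphi=\sum_k(a_k-a_{k-1})^2=2mc^2\le\frac{6}{m^2}.
\]
The Cauchy--Schwarz inequality gives $\int|1-e^{i\varphi}|J\,d\varphi\le3/m$.
As $|G(\bm\theta-\bm\varphi)-G(\bm\theta)|\le LR\sum_j|1-e^{i\varphi_j}|$, the convolution
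\[
H(\bm\theta)=\int G(\bm\theta-\bm\varphi)\,J(\varphi_1)\cdots J(\varphi_D)\,d\bm\varphi
\]
satisfies $|H-G|\le3DLR/m$.
In each variable, $H$ is a trigonometric polynomial of degree less than $2m$, because $J$ is, and it is even, because $G$ and $J$ are.
Thus $H$ is a linear combination of products $\prod_j\cos(k_j\theta_j)$ with $0\le k_j<2m$.
Since $\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$, we obtain $H(\bm\theta)=p(R\cos\theta_1,\dots,R\cos\theta_D)$ with $p\in\Q_{2m}$.
\end{proof}

\begin{lemma}[Horner's rule as a network]\label{lemma:horner}
Under~\eqref{eq:activation}, every $p\in\Q_m$ in $D$ variables is a locally uniform limit of networks with at most $C_Dm^D$ active weights, where $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
Keep the input $\bm\xi\in\R^D$ together with registers $y_0,\dots,y_D$, initially zero.
A \emph{step} either sets one register to a constant or performs $y_j\leftarrow\xi_jy_j+y_{j-1}$.
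We claim that any $p(\xi_1,\dots,\xi_j)$ in $\Q_m$ can be placed in $y_j$ in at most $(3m)^j$ steps that alter only $y_0,\dots,y_j$.
For $j=0$, one step suffices.
For $j\ge1$, write $p=\sum_{k<m}\xi_j^k\,p_k(\xi_1,\dots,\xi_{j-1})$ and set $y_j\leftarrow0$.
Then, for $k=m-1,\dots,0$, place $p_k$ in $y_{j-1}$ by induction and perform $y_j\leftarrow\xi_jy_j+y_{j-1}$.
This takes at most $1+m\bigl((3m)^{j-1}+1\bigr)\le(3m)^j$ steps, proving the claim.

By Taylor's formula at $b$, locally uniformly as $\eta\to0$,
\[
q_\eta(u):=\frac{\sigma(b+\eta u)-2\sigma(b)+\sigma(b-\eta u)}{\eta^2\sigma''(b)}\longrightarrow u^2,
\qquad
\frac{q_\eta(u+v)-q_\eta(u-v)}{4}\longrightarrow uv.
\]
A product therefore costs four neurons, and so does copying a coordinate $u=u\cdot1$.
Each step, viewed as a map on $\R^{2D+1}$, involves at most $2D+2$ products.
Hence it is a locally uniform limit of maps $A'\circ\sigma\circ A$, with $A,A'$ affine and $w=8D+8$ neurons.

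Locally uniform convergence of continuous maps is preserved by composition.
Composing the $\ell\le(3m)^D$ steps, reading off $y_D$, and merging consecutive affine maps, we obtain $p$ as a limit of networks with $\ell$ hidden layers of width $w$.
These have at most $(\ell+1)w(w+1)\le C_Dm^D$ weights.
\end{proof}

\subsection{Proof of the Universal Approximation Theorem}

\begin{proof}[Proof of Theorem~\ref{theo:uat}]
Let $K$ be the compact set of points at distance at most $1$ from $\bm z(I\times\mP)$.
Let $L$ be a Lipschitz constant of $\Psi$ on $\overline\Omega\times K$, and put $\delta=\min\{\varepsilon,1\}/(6L+6)$.

\smallskip\noindent\textbf{Step 1: the networks.}
Lemma~\ref{lemma:jackson}, applied componentwise, gives polynomial maps of degree $O(1/\varepsilon)$ in each variable that are within $\delta$ of $\Psi$ on $\overline\Omega\times K$, of $\bm\Phi$ on $\bm u_{0,h}(\mP)$, and of $\bm z$ on $I\times\mP$.
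Call the last one $\bm Z$.
Applying Lemma~\ref{lemma:horner} to the first two and to $\partial_t\bm Z$, we obtain networks such that, on the respective sets,
\[
|\dec-\Psi|\le2\delta,\qquad
\|\enc-\bm\Phi\|\le2\delta,\qquad
\|\dyn-\partial_t\bm Z\|\le\frac{\delta}{T-t_0}.
\]
They have $1$, $n$ and $n$ components, in $d+n$, $N_h$ and $d_{\bm\mu}+1$ variables, so their sizes are as stated.

\smallskip\noindent\textbf{Step 2: the error.}
Choose $\Delta t^*$ so that the quadrature error in Definition~\ref{def:quadrature}, for $\bm g=\dyn$, is at most $\delta$ whenever $\Delta t\le\Delta t^*$.
Omitting $\bm\mu$ and using $\bm z(t_0)=\bm\Phi(\bm u_{0,h})$, we have
\begin{align*}
\bm s^k-\bm z(t_k)={}&(\enc-\bm\Phi)(\bm u_{0,h})
+\Bigl(\Delta t\sum_{j=0}^k\omega_j\,\dyn(\tau_j)-\int_{t_0}^{t_k}\dyn\,d\tau\Bigr)\\
&+\int_{t_0}^{t_k}(\dyn-\partial_t\bm Z)\,d\tau
+\bigl[\bm Z-\bm z\bigr]_{t_0}^{t_k}.
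\end{align*}
The four terms have norms at most $2\delta$, $\delta$, $\delta$ and $2\delta$.
Thus $\|\bm s^k-\bm z(t_k)\|\le6\delta\le1$, and in particular $\bm s^k\in K$.
By~\eqref{eq:embedding}, for every $\bm x\in\overline\Omega$,
\begin{align*}
|u_h(\bm x,t_k)-u^k_{\mathrm{sim}}(\bm x)|
&\le|\Psi(\bm x,\bm z(t_k))-\Psi(\bm x,\bm s^k)|+|\Psi(\bm x,\bm s^k)-\dec(\bm x\,|\,\bm s^k)|\\
&\le6L\delta+2\delta\le\varepsilon.\qedhere
\end{align*}
\end{proof}

\begin{remark}[One hidden layer for $\tanh$ and ELU]\label{rmk:shallow}
For these activations, Lemma~\ref{lemma:horner} may be replaced by Mhaskar's argument~\cite{mhaskar}.
Choose $b$ such that $\sigma$ is $C^\infty$ near $b$ and $\sigma^{(r)}(b)\ne0$ for all $r\ge0$.
Any $b<0$ works for ELU, and all but countably many $b$ work for $\tanh$, which is analytic and not a polynomial.
For $\alpha\in\{0,\dots,m-1\}^D$, locally uniformly as $\eta\to0$,
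\[
\eta^{-|\alpha|}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha|-|\beta|}\binom{\alpha}{\beta}\,
\sigma(b+\eta\,\beta\cdot\bm\xi)\longrightarrow\sigma^{(|\alpha|)}(b)\,\bm\xi^\alpha,
\]
because the left-hand side is $\bm\xi^\alpha$ times an average of $\sigma^{(|\alpha|)}$ over points tending to $b$.
All monomials in $\Q_m$ use the same $m^D$ neurons.
Hence Theorem~\ref{theo:uat} holds, with the same size bounds, for networks with a single hidden layer.
\end{remark}

\end{document}
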